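# MID Property for Single-Delay Systems: Dominance of Real Roots of Arbitrary Intermediate Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar linear delay-differential equation of order $n$, with one delay and a delayed part of order $m\le n$, a real characteristic root of maximal multiplicity $n+m+1$ is known to be dominant. This paper treats all the intermediate multiplicities $n+m+1-d$, $1\le d\le m$. We prove that such a real root is dominant with a spectral gap if and only if one of an explicit nested sequence of Routh–Hurwitz tests succeeds. The first test has degree $d$.

In the retarded case $m<n$, the corresponding parameter region is homeomorphic to $\mathbb R^d$, and its closure is the whole dominance region. For $d\ge2$ it is not semialgebraic, so no finite algebraic test can replace the sequence. For $2\le d\le m<n$, we also determine, up to absolute constants, when at most $d$ roots can lie to the right of the multiple root: the threshold is $d\asymp\min\{m,(n-m)^{3/2}n^{-1/2}\}$.

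## I. Introduction

Dead times arise whenever matter or information has to travel before it acts, and linear delay-differential equations (DDEs) are the basic model for their effect on stability [1]. A DDE has infinitely many characteristic roots but finitely many coefficients. Pole placement can therefore assign only a few roots, and it is useful only if they lie to the right of the others.

*Multiplicity-induced-dominancy* (MID) is the situation in which a multiple root has this property. For a scalar single-delay DDE of order $n$ with a delayed part of order $m\le n$, multiplicities cannot exceed $n+m+1$, and a real root attaining this bound is dominant. This *generic MID* (GMID) theorem is due to Mazanti, Boussaada and Niculescu [2], [3]. Maximal multiplicity fixes every coefficient, so designs for a given plant lead to the *intermediate* multiplicities $n+m+1-d$, $1\le d\le m$, for which dominance may fail.

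Boussaada, Mazanti, Niculescu and Benarab [4] asked for dominance conditions in this range. They gave a sufficient condition for $d=1$ and pointed out the lack of results on zeros of linear combinations of Kummer functions. Second-order equations are analyzed in [5]. Further sufficient conditions appear in [6], for real-rooted plants, and in [7], [8]. An individual equation can be examined by the argument principle [1], or by finite-dimensional tests whose size depends on the equation [9], [10]. As far as we know, these methods have not described the set of equations for which MID holds when $d$ is arbitrary.

This paper makes three contributions.

1. In both the retarded and the neutral case, we characterize dominance with a spectral gap by nested Routh–Hurwitz tests (Theorem 5).
2. In the retarded case, we show that this property holds on a single open cell of the parameter space. There are no separate islands of dominance, and for $d\ge2$ the cell has no finite algebraic description (Theorem 7).
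3. In the retarded case, we find the sharp order of the range of $d$ in which giving up $d$ units of multiplicity lets at most $d$ roots pass the multiple root (Theorem 8). This is a theorem on real linear combinations of $d+1$ contiguous Kummer functions.

The first proof combines Post–Widder inversion [11] with an argument of Bôcher–Walsh type on critical points of rational functions [12]. The second uses a heat flow in the spirit of de Bruijn [13]. Contracting flows were used to identify other spaces with balls in [14]–[16]. The third uses the Green–Hille transformation, as in [4], [17], [18], and an estimate of Tolsa [19].

Section II collects the tools and states the problem. Section III contains the theorems and their proofs, Section IV gives examples, and Section V concludes.

*Notations.* $\mathbb C_+$ is the open right half-plane and $D(a,r)$ is a closed disc. A polynomial is *Hurwitz* if all its zeros have negative real part. We write $\partial$ for differentiation, $\theta=z\partial_z$, and $\Phi$ for Kummer's function. Zeros are counted with multiplicity. In estimates, $c$ and $C$ are positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

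## II. Prerequisites and Problem Formulation

Consider the DDE
$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^m\alpha_ky^{(k)}(t-\tau)=0,$$
with real coefficients, $\tau>0$ and $m\le n$. We allow $\alpha_m=0$. Its characteristic function is $\Delta(\lambda)=P_0(\lambda)+P_\tau(\lambda)e^{-\lambda\tau}$. Put
$$N=n+m+1,\qquad \delta=n-m.$$

Let $\lambda_0\in\mathbb R$ have multiplicity $M=N-d$, where $M=0$ is allowed. We call $d$ the *defect*. We say that $\lambda_0$ is *dominant* if every other root satisfies $\Re\lambda\le\lambda_0$. It is *strongly dominant* if, for some $\varepsilon>0$, every other root satisfies $\Re\lambda\le\lambda_0-\varepsilon$.

We move $\lambda_0$ to the origin by setting
$$E(z)=(\tau/2)^ne^z\Delta(\lambda_0+2z/\tau)=P(z)e^z+Q(z)e^{-z}.$$
Here $P=\sum p_jz^j$ is monic of degree $n$, and $Q=\sum q_jz^j$ has degree at most $m$. By the standard asymptotics of root chains [1], strong dominance is equivalent to
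$$z^{-M}E(z)\ne0\ \text{ for }\Re z\ge0,\qquad |q_n|<1.\tag{1}$$
If $m<n$, then $q_n=0$, and the zeros in any right half-plane are bounded, locally uniformly in the coefficients.

### A. Quasipolynomials and Kummer Functions

Let $\mathcal V_{n,m}$ be the complex space of all $Pe^z+Qe^{-z}$ with $\deg P\le n$ and $\deg Q\le m$. By partial fractions,
$$\widehat E(x)=\int_0^\infty E(z)e^{-xz}\,dz=\frac{H(x)}{(x-1)^{n+1}(x+1)^{m+1}}$$
defines a linear bijection $E\mapsto H$ onto the polynomials of degree at most $N$. We call $H$ the *numerator* of $E$. Expansion at $x=\infty$ shows that the defect of $E$ is $\deg H$.

The numerator $1$ gives the GMID function
$$E_{n,m}(z)=\frac{z^Ne^z}{N!}\Phi(m+1,N+1,-2z)=P_*(z)e^z+Q_*(z)e^{-z},$$
and in general $E=H(\partial)E_{n,m}$. For $d\le m$, the functions of defect at most $d$ have the basis $z^{d-j}E_{n-d+j,m-d}$, $0\le j\le d$. They are therefore the functions
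$$z^{N-d}e^z\sum_{j=0}^d\gamma_j\,\Phi(m+1-d,\,N+1-2d+j,\,-2z).\tag{2}$$
The case $d=1$ is the factorization in [4].

Define $\mathcal L=\mathcal L_{n,m}=\theta^2-N\theta-z^2-\delta z$. Direct computation gives
$$\begin{aligned}\mathcal L(z^je^z)&=\big(2(j-n)z+j(j-N)\big)z^je^z,\\ \mathcal L(z^je^{-z})&=\big(2(m-j)z+j(j-N)\big)z^je^{-z},\end{aligned}\tag{3}$$
$$z^k\mathcal L_{n,m}=\big(\mathcal L_{n+k,m+k}+k(N+k)\big)z^k.\tag{4}$$
Thus $\mathcal L$ preserves $\mathcal V_{n,m}$. The transform of $\mathcal LE$ is $((x^2-1)\widehat E)''+(((N-1)x+\delta)\widehat E)'$, so $-\mathcal L$ acts on numerators as
$$T=\partial_x^2-(x\partial_x)^2+Nx\partial_x+\delta\partial_x.\tag{5}$$
In particular, $\mathcal L$ annihilates $E_{n,m}$, $P_*e^z$ and $Q_*e^{-z}$.

The next estimates are of a classical kind [17], [18]. We prove the forms we need.

**Lemma 1.**

(i) The zeros of $P_*Q_*$ satisfy $|\Re z|,|\Im z|\le N/2$. Those of $Q_*$ satisfy $\Re z<-\delta/2$.

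(ii) If $m<n$, the nonzero zeros of $E_{n,m}$ satisfy $\Re z<-\delta/2$.

(iii) There is an absolute constant $C_1\ge10$ such that, if $m<n$, then $E_{n,m}(z)\neq0$ whenever $|z|\ge C_1n^2/\delta$ and $\Re z>-\frac\delta2\log(|z|/n)$.

*Proof.* (i) Put $L=N-1$ and $\pi_j(\zeta)=\sum_k\binom jk(L-k)!\,\zeta^k$. By (3), $Q_*$ and $P_*$ are multiples of $\pi_m(2z)$ and $\pi_n(-2z)$. Comparing coefficients gives
$$\zeta\pi_j=(L-j)\pi_{j+1}+(2j-L)\pi_j-j\pi_{j-1}.$$
Hence the zeros of $\pi_l$ are the eigenvalues of the sum of $\operatorname{diag}(2j-L)_{0\le j<l}$ and a real skew-symmetric tridiagonal matrix. The entries of the latter have modulus $\sqrt{(j+1)(L-j)}\le N/2$. The numerical range gives $-L\le\Re\zeta\le2l-2-L$ and $|\Im\zeta|\le N$.

(ii) Set
$$U(z)=z^2+\delta z+N^2/4.$$
If $z_0\ne0$ is a zero, then $\phi(t)=t^{-N/2}E_{n,m}(tz_0)$ solves $(t\partial_t)^2\phi=U(tz_0)\phi$. The Green–Hille identity is
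$$\int_0^1t|\phi'|^2\,dt+\int_0^1U(tz_0)|\phi|^2\,\frac{dt}t=0.$$
Since $U>0$ on $\mathbb R$, $z_0$ is not real. The imaginary part then gives $\int_0^1(2t\Re z_0+\delta)|\phi|^2dt=0$, which proves (ii).

(iii) The leading coefficients of $P_*$ and $Q_*$ are $2^{-m-1}/n!$ and $\pm2^{-n-1}/m!$. By (i), in the stated region and for large $C_1$,
$$|Q_*/P_*|\le\big(n/(2|z|)\big)^\delta e^{Cn^2/|z|}\le(n/|z|)^\delta<|e^{2z}|.\qquad\blacksquare$$

### B. Tools from Complex Analysis

**Lemma 2.** Let $E=Pe^z+Qe^{-z}$ be real, with $\deg P>\deg Q$ and with zeros $z_1,\dots,z_\nu$ in $\mathbb C_+$. On the imaginary axis,
$$\Re\frac{E'(z)}{E(z)}+\sum_{j=1}^\nu\frac{\Re z_j}{|z-z_j|^2}>0.$$
At zeros of $E$, the first term is extended by continuity along the axis. At a simple zero it equals $\frac12\Re(E''/E')$.

*Proof.* The function
$$\Theta(z)=\frac{E(-z)}{E(z)}\prod_j\frac{z-z_j}{z+\bar z_j}$$
is holomorphic and bounded on $\Re z\ge0$. It has modulus one on the axis and tends to $0$ as $z\to+\infty$. By Phragmén–Lindelöf, $|\Theta|<1$ in $\mathbb C_+$. Hopf's lemma gives $\Re(\Theta'/\Theta)<0$ on the axis, which is the assertion. $\blacksquare$

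If $\psi\not\equiv0$ and $\mathcal L\psi=0$, its *Riccati function* $y=z\psi'/\psi-N/2$ satisfies
$$zy'+y^2=U.\tag{6}$$
It is holomorphic except at the nonzero zeros of $\psi$.

**Lemma 3.** Suppose that $y$ is a holomorphic solution of (6) on $D(a,4r)$. Suppose that $|U|\le S^2$ and $|z|\le\varepsilon rS$ there, with $\varepsilon\le1$. Then $|y|\le7S$ and $|y^2-U|\le7\varepsilon S^2$ on $D(a,2r)$.

*Proof.* Let $\mu$ be the maximum of $t|y(z)|$, where $t=4r-|z-a|$. At a maximizing point, Cauchy's estimate gives $|y'|\le4\mu/t^2$. By (6), $\mu^2\le16r^2S^2+4rS\mu$, so $\mu\le7rS$. Thus $|y|\le7S$ on $D(a,3r)$ and $|y'|\le7S/r$ on $D(a,2r)$. Apply (6) again. $\blacksquare$

Tolsa proved that the set where the Cauchy transform of a complex measure $\nu$ exceeds $t$ in modulus has analytic capacity at most $C\|\nu\|/t$ [19, Chapters 4 and 6]. The analytic capacity of a continuum is at least a quarter of its diameter. We use the following consequence.

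**Proposition 4 ([19]).** Every continuum on which $\big|\sum_{j=1}^J\pm(z-\zeta_j)^{-1}\big|\ge t>0$ has diameter at most $CJ/t$.

### C. Problem Formulation

For $1\le d\le m$, let $\mathcal A_d$ be the set of real $E\in\mathcal V_{n,m}$ with $p_n=1$ and defect at most $d$. This affine space has dimension $d$. For fixed $\tau$ and $\lambda_0$, it parametrizes the DDEs for which $\lambda_0$ has multiplicity at least $N-d$. Define
$$\begin{aligned}\mathcal C_d&=\{E\in\mathcal A_d:\ 0\text{ is dominant}\},\\ \mathcal D_d&=\{E\in\mathcal A_d:\ 0\text{ is strongly dominant and has defect exactly }d\}.\end{aligned}$$
The problem raised in [4] is to find conditions for membership in $\mathcal C_d$. We also ask how many roots can lie in $\mathbb C_+$ when dominance fails.

## III. Main Results

### A. Necessary and Sufficient Conditions for Strong Dominance

Let $H_k$ be the numerator of $z^kE\in\mathcal V_{n+k,m+k}$. It has degree $d+k$. Multiplication by $z$ corresponds to $-\partial_x$, so
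$$H_{k+1}=\big((N+2k+1)x+\delta\big)H_k+(1-x^2)H_k'.\tag{7}$$
When $M\ge m+1$, transforming $(\partial+1)^{m+1}E=e^z(\partial+2)^{m+1}P$ gives, up to a positive factor,
$$H_0(x)=\sum_{j=0}^d\mathcal R^{(n-j)}(\lambda_0)\Big(\frac{\tau(x-1)}2\Big)^j,\qquad \mathcal R=(\partial+\tau)^{m+1}P_0.\tag{8}$$
For intermediate multiplicities, the sequence is thus computed from the plant $P_0$, the delay and $\lambda_0$ alone.

**Theorem 5.** Let $m\le n$, and let $\lambda_0\in\mathbb R$ have multiplicity $N-d$, with $1\le d\le N$. Then $\lambda_0$ is strongly dominant if and only if $H_k$ is Hurwitz for some $k\ge0$. If $H_k$ is Hurwitz, so is $H_{k+1}$.

*Proof.* Steps 1 and 2 apply to every nonzero element of $\mathcal V_{n,m}$ with positive defect, real or not.

*Step 1: nesting.* Let $x_1,\dots,x_{d+k}$ be the zeros of a Hurwitz $H_k$. By (7),
$$\frac{H_{k+1}(x)}{H_k(x)}=\delta+(M+k+1)x+\sum_j\frac{1-xx_j}{x-x_j}.$$
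For $\Re x\ge0$,
$$\Re\frac{1-xx_j}{x-x_j}=\frac{(1+|x_j|^2)\Re x-(1+|x|^2)\Re x_j}{|x-x_j|^2}>0.$$
Hence $H_{k+1}$ is Hurwitz.

*Step 2: passage to the limit.* For $k\ge1$, obtain $P^{[k]}$ and $Q^{[k]}$ by multiplying the $j$th coefficients of $P$ and $Q$ by $(k+j)!/(k!\,k^j)$. These polynomials tend to $P$ and $Q$, and
$$\frac{H_k(x)}{k!\,(x-1)^{n+k+1}(x+1)^{m+k+1}}=\frac{P^{[k]}\big(\frac k{x-1}\big)}{(x-1)^{k+1}}+\frac{Q^{[k]}\big(\frac k{x+1}\big)}{(x+1)^{k+1}}.\tag{9}$$
Multiply (9) by $x^{k+1}$, put $x=k/z$, and call the result $E^{[k]}(z)$. This function is holomorphic for $|z|<k$ and vanishes to order $M$ at $0$. Its other zeros there are the points with $H_k(k/z)=0$.

The right side of (9) shows that $E^{[k]}\to E$ locally uniformly. If some $H_k$ is Hurwitz, Step 1 and Hurwitz's theorem therefore show that $E$ has no zero in $\mathbb C_+$.

*Step 3: sufficiency.* Let $H_k$ be Hurwitz, and suppose that $E(i\omega)=0$ for a real $\omega\ne0$. The function $F=E_{n+k,m+k}$ solves a second-order equation that is regular at $i\omega$. Hence $F^{(j)}(i\omega)\neq0$ for some $j\in\{0,1\}$.

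For all small complex $\varepsilon$, the polynomial $H_k+\varepsilon x^j$ is Hurwitz. By Step 2 in $\mathcal V_{n+k,m+k}$, the function $z^kE+\varepsilon F^{(j)}$ has no zero in $\mathbb C_+$. The choice $\varepsilon=-z_1^kE(z_1)/F^{(j)}(z_1)$, with $z_1\in\mathbb C_+$ close to $i\omega$, contradicts this.

If $m=n$, then (9) also gives $|q_n|=|H_k(-1)/H_k(1)|<1$. Thus (1) holds.

*Step 4: necessity.* Assume (1). Since $|q_n|<1$, there is $R$ such that, for all large $k$,
$$|P^{[k]}(u)|>|Q^{[k]}(v)|\quad\text{whenever }|u|\ge|v|\ge R.$$
Let $\Re x\ge0$, so that $|x-1|\le|x+1|$. We have $H_k(1)\ne0$ because $p_n\ne0$. If $x\ne1$ and $|x+1|\le k/R$, the first term on the right of (9) has larger modulus than the second, so $H_k(x)\ne0$.

For the remaining $x$ and large $k$, the point $z=k/x$ lies in the half-disc $\{|z|\le2R,\ \Re z\ge0\}$. There $z^{-M}E^{[k]}$ converges uniformly to the zero-free function $z^{-M}E$. Hence $H_k$ is Hurwitz for large $k$. $\blacksquare$

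**Remark 6.** We have $z^kE=H_k(\partial)E_{n+k,m+k}$. Every case of strong dominance with intermediate multiplicity thus comes from a GMID function, possibly of higher order, by applying a Hurwitz differential operator and dividing by a power of $z$. Iterating (7) certifies each such case in finitely many steps. If strong dominance fails, no test succeeds.

### B. The Dominance Region Is a Single Cell

**Theorem 7.** Let $1\le d\le m<n$.

(a) For $E\in\mathcal C_d$ and $s>0$, write $E_s=e^{-s\mathcal L}E=P_se^z+Q_se^{-z}$. Then $\deg P_s=n$, the defect is unchanged, and the origin is strongly dominant for $E_s$.

(b) The set $\mathcal D_d$ is open in $\mathcal A_d$, is homeomorphic to $\mathbb R^d$, and has closure $\mathcal C_d$. It is the connected component of
$$\{E\in\mathcal A_d:\ z^{d-N}E\text{ has no zero on the imaginary axis}\}\tag{10}$$
that contains a multiple of $z^dE_{n-d,m-d}$.

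(c) If $d\ge2$, neither $\mathcal C_d$ nor $\mathcal D_d$ is semialgebraic.

*Proof.* *Step 1: the flow preserves Hurwitz polynomials.* Fix $l\ge1$. Let $\mathcal S$ be the closed set of complex polynomials of degree at most $l$ that are zero or have no zero in $\mathbb C_+$. Its interior consists of the Hurwitz polynomials of degree $l$.

A nonconstant $H\in\mathcal S$ satisfies $\Re(H'/H)>0$ in $\mathbb C_+$, where also $\Re(1/x)>0$. Hence $1\pm i\varepsilon\partial$ and $1+\varepsilon x\partial$ preserve $\mathcal S$ for $\varepsilon>0$. So do the dilations $e^{tx\partial}$, $t\in\mathbb R$, and the translations $e^{t\partial}$, $t\ge0$. By (5),
$$(1+\varepsilon^2\partial^2)(1+\varepsilon x\partial)^2e^{(N\varepsilon^2-2\varepsilon)x\partial}e^{\delta\varepsilon^2\partial}=1+\varepsilon^2T+O(\varepsilon^3).$$
Take the $j$th power with $\varepsilon^2=s/j$ and let $j\to\infty$. This shows that $e^{sT}$ preserves $\mathcal S$. Being invertible, it also preserves the interior.

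By (4), the same applies at every level: if $H_k$ is Hurwitz for $E$, it is Hurwitz for $E_s$.

Now let $E\in\mathcal C_d$. Each translate $E(\cdot+\varepsilon)$, $\varepsilon>0$, satisfies (1) with $M=0$. Apply Theorem 5 before and after the flow, and let $\varepsilon\to0$. We obtain
$$E_s\text{ has no zero in }\mathbb C_+\text{ for any }s\ge0.\tag{11}$$
The defect is constant along the flow because $T$ is triangular.

*Step 2: the degree does not drop.* Fix $s>0$. We have $P_s\ne0$, since the multiplicity exceeds $m$. Suppose that $P_s$ has leading term $\gamma z^{n-r}$ with $r\ge1$.

In the variable $\zeta=\varepsilon z$, (3) shows that $\varepsilon\mathcal L$ acts on the coefficient of $e^z$ by $\zeta^j\mapsto2(j-n)\zeta^{j+1}+O(\varepsilon)$. Therefore
$$\varepsilon^{n-r}e^{-\zeta/\varepsilon}E_{s-\varepsilon}(\zeta/\varepsilon)\longrightarrow\gamma\,\zeta^{n-r}(1-2\zeta)^r$$
locally uniformly in $\mathbb C_+$ as $\varepsilon\downarrow0$. The zero at $1/2$ contradicts (11).

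*Step 3: no imaginary zeros.* Suppose that $E_s$ has a zero of order $r$ at $i\omega\ne0$. The leading term of $\mathcal L$ there is $-\omega^2\partial^2$. Taylor expansion in $(s,z)$ gives, for some $\gamma\neq0$,
$$\varepsilon^{-r}E_{s-\varepsilon^2}(i\omega+\varepsilon\zeta)\longrightarrow\gamma\,e^{-\omega^2\partial_\zeta^2}\zeta^r.$$
The limit is a rescaled Hermite polynomial. For $r\ge2$ it has a positive zero, contradicting (11).

If $r=1$, the zero moves with velocity $\mathcal LE_s/E_s'$. The real part of this velocity is $-\omega^2\Re(E_s''/E_s')$, which is negative by Lemma 2. The zero was therefore in $\mathbb C_+$ just before time $s$, again a contradiction. This proves (a).

*Step 4: topology.* The functions
$$F_j=z^{d-j}E_{n-d+j,m-d+j},\qquad0\le j\le d,$$
have defect $d-j$. By (4), $-\mathcal LF_j=(d-j)(N-d+j)F_j$. Every real function of defect $d$ is a multiple of exactly one $F_0+\sum_{j=1}^d\xi_jF_j$. In these coordinates the flow is
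$$\xi_j\longmapsto e^{-s\mu_j}\xi_j,\qquad\mu_j=j(N-2d+j)>0.$$

By Theorem 5, these coordinates identify $\mathcal D_d$ with the open set of $\xi$ for which some $H_k$ is Hurwitz. Note that this condition forces $p_n\ne0$. The set contains $0$ by Lemma 1(ii), and it is forward invariant by Step 1. In the coordinates $\operatorname{sgn}(\xi_j)|\xi_j|^{1/\mu_j}$ it is open and star-shaped, hence homeomorphic to $\mathbb R^d$.

On the set (10), the number of zeros in $\mathbb C_+$ is locally constant. It vanishes exactly on the connected set $\mathcal D_d$, which is therefore a component.

The set $\mathcal C_d$ is closed by Hurwitz's theorem. By (a), each of its points is a limit of strongly dominant ones. If $E$ is strongly dominant with multiplicity $M$, then $E+\varepsilon E'$ is strongly dominant with multiplicity $M-1$ for small $\varepsilon>0$. Indeed, the zero that leaves the origin is $-M\varepsilon+O(\varepsilon^2)$. Repeating this operation and normalizing proves that $\overline{\mathcal D_d}=\mathcal C_d$.

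*Step 5: transcendence.* If either set in (c) were semialgebraic, so would be $\mathcal C_2=\mathcal C_d\cap\mathcal A_2$. Near the GMID point, write the elements of $\mathcal A_2$, up to a factor, as
$$E=E_{n,m}+\alpha E_{n,m}'+\beta E_{n,m}''.$$
For small $(\alpha,\beta)$, the function $z^{2-N}E$ has two zeros near $0$, and all the others have negative real part. Let $z^2+uz+v$ be its Weierstrass polynomial. At $\alpha=\beta=0$ we have $u_\alpha=N$, $v_\alpha=0$ and $v_\beta=N(N-1)$. Thus $(u,v)$ are local analytic coordinates, in which $\mathcal C_2$ is the quadrant $u,v\ge0$.

Its boundary contains the analytic arc $(\alpha(\omega),\beta(\omega))$ given by $u=0$, $v=\omega^2$. If $\mathcal C_2$ were semialgebraic, the germs $\alpha,\beta$ would be algebraically dependent.

Along the arc, $|P(i\omega)|^2=|Q(i\omega)|^2$. Since $m<n$, this is a nontrivial polynomial equation for $\omega$ over $\mathbb C(\alpha,\beta)$. So the field $\mathbb C(\alpha,\beta,\omega)$ would have transcendence degree one. But it contains $e^{2i\omega}=-Q(i\omega)/P(i\omega)$, where the denominator is nonzero because $P_*(0)\ne0$. This is impossible, as $e^{2i\omega}$ is transcendental over $\mathbb C(\omega)$. $\blacksquare$

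Each test in Theorem 5 defines a semialgebraic set. For $2\le d\le m<n$, part (c) therefore shows that the required index $k$ is unbounded on $\mathcal D_d$.

### C. Zeros of Linear Combinations of Kummer Functions

The $d$ free parameters in (2) suffice to prescribe $d$ further zeros. The natural counterpart of GMID is thus that no more than $d$ zeros lie to the right of the origin. Put
$$\Lambda=\min\{m,\ (n-m)^{3/2}n^{-1/2}\}.$$

**Theorem 8.** There are absolute constants $c_0,C_0>0$ such that the following holds for $1\le d\le m<n$, $\tau>0$ and $\lambda_0\in\mathbb R$.

(a) If $d\le c_0\Lambda$, every nonzero real function (2) has at most $N$ zeros in $\Re z\ge-\delta/4$. Thus, if $\lambda_0$ has multiplicity $N-d$, at most $d$ other roots of $\Delta$ satisfy $\Re\lambda\ge\lambda_0-\frac{n-m}{2\tau}$.

(b) If $d\ge\max\{2,C_0\Lambda\}$, there is a $\Delta$ for which $\lambda_0$ has multiplicity at least $N-d$ and more than $d$ roots satisfy $\Re\lambda>\lambda_0$.

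*Proof of (a).* Let $E=Pe^z+Qe^{-z}$ be such a function, and put $\Pi=\{\Re z\ge-\delta/4\}$. We compare its zeros with those of a polynomial $w$ of degree at most $2d$. The constants $c,C$ do not depend on $c_0$, which is taken sufficiently small.

The zeros of $U$ are $z_\pm=-\delta/2\pm i\eta$, where $\eta^2=(m+\frac12)(n+\frac12)$. In particular, $\eta+\delta\asymp n$. Put $\rho=\min\{\delta,\eta\}/4$.

*Step 1: local scales.* For $a\in\Pi$, let $X=\min|a-z_\pm|\ge\delta/4$, and set
$$r=\begin{cases}\delta/40,&|a|\le2C_1n^2/\delta,\\(\delta/40)\log(|a|/n),&\text{otherwise,}\end{cases}$$
$$S=\sqrt{X(X+n)},\qquad\Lambda_a=r\sqrt{X/(X+n)},\qquad k=d\log(eX/\rho).$$
Then $4r\le X/2$. On $D(a,4r)$ we have $|U|\asymp S^2$ and $|z|\le C(X+n)=CrS/\Lambda_a$. By Lemma 1, neither $Q_*$ nor $z^{-N}E_{n,m}$ vanishes on this disc.

We claim that
$$k\le Cc_0\Lambda_a.\tag{12}$$
Write $\Lambda'=\delta^{3/2}n^{-1/2}$. If $\rho<\delta/4$, then $\delta\asymp n$ and $\Lambda\log(\delta/(4\rho))\le m\log(n/m)\le C\Lambda'$. In all cases it therefore suffices to prove
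$$\Lambda'\log(4eX/\delta)\le C\Lambda_a.$$
For $X\le n$, this follows from $\Lambda_a\ge c\Lambda'\sqrt{X/\delta}$. For $X\ge n$, we have $\Lambda_a\ge r/2$, while the left side equals
$$\delta\sqrt{\delta/n}\,\big(\log(4en/\delta)+\log(X/n)\big).$$
This is at most $Cr$ in both cases of the definition of $r$, proving (12).

Let $y_1,y_2$ be the Riccati functions of $E_{n,m}$ and $Q_*e^{-z}$. By Lemma 3 and (12), $y_j^2/U$ is close to $1$ on each $D(a,2r)$. The union of these discs is connected, and $y_1(0)=N/2=-y_2(0)$. Hence $y_2/y_1$ is close to $-1$ throughout, and
$$|y_1|+|y_2|\le CS,\qquad|y_1-y_2|\ge cS\quad\text{on }D(a,2r).\tag{13}$$

*Step 2: the polynomial $w$.* Solve for $A,B$ in the linear system
$$z^d\begin{pmatrix}Pe^z\\Qe^{-z}\end{pmatrix}=\big(A+B(\theta-N/2)\big)\begin{pmatrix}P_*e^z\\Q_*e^{-z}\end{pmatrix}.$$
Its determinant is a polynomial of degree exactly $N$. The Cramer numerators for $A$ and $B$ are polynomials of degrees at most $N+d$ and $N+d-1$. Adding the second row to the first shows that all three are $O(z^N)$ at $0$. Hence $A$ and $B$ are real polynomials, with $\deg A\le d$ and $\deg B\le d-1$.

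Define
$$f=z^dE/E_{n,m}=A+By_1,\qquad g=z^dQ/Q_*=A+By_2.$$
Both functions are holomorphic on the discs of Step 1. By (6),
$$w:=A^2-UB^2+z(AB'-A'B)=fg+\frac{z(f'g-fg')}{y_1-y_2}.\tag{14}$$
Note that $\deg w\le2d$.

*Step 3: a lower bound for $w$.* Put $S_0=\sqrt{\rho\eta}$. Considering the cases $\delta\le\eta$ and $\delta>\eta$ gives $\rho S_0/n\ge c\Lambda$. Scale $E$ so that $\max\{|A|,S_0|B|\}$ has maximum $1$ on $D(z_+,\rho)$. We show that
$$\max_{D(z_+,\rho)}|w|\ge e^{-Cd}.\tag{15}$$

On the annulus $\rho/2\le|z-z_+|\le\rho$ we have $|U|\asymp S_0^2$, $|U'/U|\le C/\rho$ and $|z|\le2n$. Put $W=|A|^2+|UB^2|$. By Cartan's lemma [20], $W\ge e^{-Cd}$ on the circles $|z-z_+|=t$, for a set of radii $t\in[\rho/2,\rho]$ of measure at least $\rho/4$. If $AB\equiv0$, then $|w|=W$ and (15) follows.

Otherwise, $\varphi=-A^2/(UB^2)$ is a nonconstant rational function of degree at most $2d$. Along the arcs $\Gamma=\varphi^{-1}((0,\infty))$, the total variation of $\arctan\sqrt\varphi$ is at most $\pi d$. The part of $\Gamma$ where $|(\arctan\sqrt\varphi)'|>8\pi d/\rho$ thus has length at most $\rho/8$. Choose one of the above circles that avoids this part and the zeros of $AB$.

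The circle encloses exactly one zero of $U$, so the winding number of $\varphi$ along it is odd. It therefore meets $\Gamma$. At a meeting point, $|A^2-UB^2|=W$ and
$$\frac{|U|^{1/2}}W\Big|A'B-AB'-\frac{ABU'}{2U}\Big|=|(\arctan\sqrt\varphi)'|\le\frac{8\pi d}\rho.$$
Since $2|U|^{1/2}|AB|\le W$, this gives
$$|z(AB'-A'B)|\le\frac{Cdn}{\rho S_0}W\le\frac W2.$$
Hence $|w|\ge W/2$ at that point, proving (15).

*Step 4: local estimates for $f$ and $g$.* Let $a\in\Pi$. By symmetry, assume $\Im a\ge0$. Polynomial growth gives $|A|,S_0|B|\le(2X/\rho)^d$ on $D(a,2r)$. Also $S/S_0\le CX/\rho$. By (13),
$$|f|,|g|\le e^{Ck}\quad\text{on }D(a,2r).$$
Since $D(z_+,\rho)\subset D(a,2X)$ and $r\ge\rho/10$, polynomial growth and (15) give $\max_{D(a,r/4)}|w|\ge e^{-Ck}$. By (14) and Cauchy's estimate, this maximum is at most $C$ times the product of the maxima of $|f|$ and $|g|$ on $D(a,r/2)$. Each of these two maxima is therefore at least $e^{-Ck}$.

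Jensen's formula and the Borel–Carathéodory inequality now show that $f$ and $g$ have at most $Ck$ zeros $\zeta_j$ in $D(a,3r/2)$, and that
$$\Big|\frac{f'}f-\frac{g'}g-\sum_j\frac{\pm1}{z-\zeta_j}\Big|\le\frac{Ck}r\quad\text{on }D(a,r).\tag{16}$$

*Step 5: counting.* By (14), $w=fg(1+h)$, where $h=z(f'/f-g'/g)/(y_1-y_2)$. Let $\Xi$ be the set where $|h|\ge1/2$ or $fg=0$.

At points of $D(a,r)$ with $|h|\ge1/2$, estimates (12), (13) and (16) force the sum in (16) to have modulus at least $c\Lambda_a/r$. The zeros of $fg$ are isolated. By Proposition 4, every component of $\Xi\cap D(a,r)$ has diameter at most $Ckr/\Lambda_a<r$.

Each zero $a\in\Pi$ of $fg$ thus has an open neighborhood in $D(a,r)$ whose boundary avoids $\Xi$. On the boundary of any finite union of these neighborhoods, $|w-fg|<|fg|$. By Rouché's theorem, $fg$ has at most $\deg w\le2d$ zeros in $\Pi$.

The function $g$ vanishes to order at least $d$ at the origin. Hence $f$ has at most $d$ zeros in $\Pi$, and $E=z^{-d}fE_{n,m}$ has at most $N$. $\blacksquare$

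*Proof of (b).* It suffices to find a nonzero real $E\in\mathcal V_{n,m}$ of defect at most $d$ with more than $d$ zeros in $\mathbb C_+$. Adding a small multiple of $E_{n,m}$ then ensures $\deg P=n$.

If $\delta<d$, take $E(z)=E_{m,m-1}(-z)$. It has defect $\delta+1$ in $\mathcal V_{n,m}$. By Lemma 1(ii), its infinitely many nonzero zeros lie in $\mathbb C_+$.

Suppose now that $\delta\ge d$. Write $C_0=K^{3/2}$, with $K$ large. The constants $c,C$ below do not depend on $K$. Since $d\le m$, the hypothesis gives $d\le\delta\le d^{2/3}n^{1/3}/K$. With $X=Kd^{2/3}n^{1/3}$ and $\kappa=\sqrt{X/n}$, it follows that
$$\kappa\le K^{-1/2},\qquad\kappa X=C_0d,\qquad\kappa\delta\le d,\qquad\delta\le X/K^2.$$
We construct an $E$ whose argument decreases along a long imaginary segment centered at $a=i(N/2+X)$.

*Step 1: reference functions.* Put $l=\lfloor d/2\rfloor\ge1$, $n'=n-l$ and $m'=m-l$. For $m'\le j\le n'$, write $E_{n',j}=P^{j}e^z+Q^{j}e^{-z}$, where $j$ is an index. Put $N_j=n'+j+1$, so that $|N_j-N|\le\delta$. Let $u_j,v_j$ be the Riccati functions of the two summands.

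For $Y=\omega-N/2\ge X/2$, Lemma 1(i) allows us to apply Lemma 3 at $i\omega$, with $r=Y/8$, $S\asymp\sqrt{Y(Y+n)}$ and $\varepsilon\le C/(\kappa X)$. In particular,
$$|u_j|,|v_j|\le C\kappa n\quad\text{on }D(a,X/4).\tag{17}$$

Write $u=u_{m'}$ and $v=v_{m'}$. Along the ray $z=i\omega$, $Y\ge X/2$, both $(u/z)^2$ and $(v/z)^2$ equal
$$\big(1+O(1/C_0)\big)\Big(1-\frac{N_{m'}^2}{4\omega^2}-\frac{i\delta}\omega\Big).$$
The second factor has real part at least $Y/\omega\ge c\kappa^2$ and argument $O(K^{-2})$. As $\omega\to\infty$, we have $u/z\to1$ and $v/z\to-1$. By continuity, along the whole ray,
$$\Re(u/z)\ge c\kappa,\qquad\Re(v/z)\le-c\kappa.\tag{18}$$

The identity $(\partial+1)E_{n',j}=E_{n',j-1}$ and (17) give
$$\frac{P^{j-1}/Q^{j-1}}{P^{j}/Q^{j}}=\frac{z+N_j/2+u_j}{z+N_j/2+v_j}=1+O(\kappa)\quad\text{on }D(a,X/4).$$
By symmetry, $|P^{n'}|=|Q^{n'}|$ on the imaginary axis. On the imaginary diameter of this disc we therefore have
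$$|P^{m'}/Q^{m'}|\le e^{C\kappa\delta}\le e^{Cd}.\tag{19}$$

*Step 2: construction.* Let $p=\lceil l/2\rceil\ge d/5$. Let $A$ be the real polynomial of degree at most $2p-1\le l$ that interpolates $-u$ to order $p$ at $a$ and at $\bar a=-a$. Apply Hermite's remainder formula on the circles $|\zeta\mp a|=X/4$. By (17), for $\sigma\le1/8$,
$$|A+u|\le C\kappa n(C\sigma)^p\quad\text{on }I=\{a+it:|t|\le\sigma X\}.$$
Set
$$E=(A+\theta-N_{m'}/2)E_{n',m'}=(A+u)P^{m'}e^z+(A+v)Q^{m'}e^{-z}.$$
This is a real element of $\mathcal V_{n,m}$ with defect at most $2l\le d$.

By (18) and (19), we can fix an absolute $\sigma>0$ so small that, on $I$, we have $\Re((A+v)/z)\le-c\kappa$ and the first summand is at most a quarter of the second in modulus. Add a small multiple of $E_{n,m}$ to the first summand, so that $\deg P=n$ while this ratio stays below $1/2$.

Going up $I$, the argument of $Q^{m'}e^{-z}$ has derivative $\Re(v/z)\le-c\kappa$. The factor $A+v$ and the first summand each alter the total change of argument by less than $\pi$. Thus $\arg E$ decreases by at least $c\sigma\kappa X-2\pi$.

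Integrating Lemma 2 along $I$ bounds this decrease by $\pi\nu$, where $\nu$ is the number of zeros in $\mathbb C_+$. Hence $\pi\nu\ge c\sigma C_0d-2\pi$, and $\nu>d$ when $C_0$ is large. $\blacksquare$

**Remark 9.** For $d\ge2$ and $n\le2m$, the transition in Theorem 8 occurs at $n-m\asymp d^{2/3}n^{1/3}$. We have not computed $c_0$ or $C_0$. Part (a) says nothing when $n-m$ is small, whereas Theorems 5 and 7 apply for every $m<n$.

## IV. Illustrative Examples: The Pendulum and a Two-Mode Oscillator

For $d=1$, the equations in [4] are parametrized by the kernel $t^{m-1}(1-t)^{n-1}(1-At)$, $A\in\mathbb R$. Writing $1-At=(1-t)+(1-A)t$ shows that $H_0$ is a multiple of
$$n(x+1)+m(1-A)(x-1).$$
The first test thus gives strong dominance whenever $|1-A|<n/m$.

For the pendulum with delayed PD control, $n=2$, $m=1$ and $A=-1-2\tau\lambda_0$, where $\tau\lambda_0=-2+\sqrt{2-g\tau^2/L}$. The condition becomes $-2<\tau\lambda_0<0$, and it holds for all $0<\tau<\sqrt{2L/g}$. The restriction $\tau\lambda_0\ge-1$ used in [4] is therefore unnecessary, in agreement with [5].

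For an example with $d=3$, take $\tau=1$, $m=3$ and
$$P_0(\lambda)=\lambda^4+b\lambda^2+15-5b.$$
For $2.65\le b<3$, this plant has two undamped modes. The polynomial $\mathcal R$ in (8) and its first four derivatives take at $-1$ the values
$$0,\quad6b-4,\quad60+2b,\quad72,\quad24.$$
Let $-P_\tau$ be the cubic Taylor polynomial of $P_0(\lambda)e^\lambda$ at $-1$. Since $(e^\lambda\Delta)^{(4)}=e^\lambda\mathcal R$, the root $\lambda_0=-1$ has multiplicity five for $b\neq2/3$. By (8), up to a positive factor,
$$H_0(x)=(3b-2)x^3+(66-7b)x^2+(5b+18)x+14-b.$$
This cubic is Hurwitz for $2/3<b<(5+\sqrt{177})/2\approx9.15$. Throughout that interval, the quintuple root is strongly dominant.

The lower endpoint is exact. For $b<2/3$ we have $\Delta^{(5)}(-1)<0$, so $\Delta$ has a real root larger than $-1$.

## V. Conclusion

At every intermediate multiplicity, strong dominance of a real root of a single-delay equation is equivalent to the success of one of the nested tests (7). For retarded equations these tests exhaust a single cell, which is not semialgebraic when $d\ge2$. The threshold for having at most $d$ roots to the right is determined up to absolute constants in the same retarded setting with $d\ge2$. Two questions left open are the values of these constants and a bound on the index $k$ in terms of the spectral gap and the size of the coefficients.
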